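# Non-monotone Adaptive Maximization with Colliding Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential selection problems, each action produces a random outcome, different actions may produce the same one, and utility is a submodular function of everything produced. If this function is monotone, the problem is adaptive submodular and greedy selection gives a constant-factor approximation. The same was claimed for a randomized greedy policy on a basic non-monotone example, adaptive maximum cut. We show that this example is not adaptive submodular, and that it has no efficient constant-factor policy unless NP ⊆ BPP. We then determine the approximability of the whole class. For $k$ actions that each produce one element, and any non-negative submodular utility, we give an efficient non-adaptive policy within a factor $O(\sqrt k)$ of the best adaptive policy. This is optimal in two senses: the adaptivity gap is $\Theta(\sqrt k)$, and approximation within $k^{1/2-\varepsilon}$ is NP-hard. The algorithm and both lower bounds extend to set-valued outcomes. For symmetric utilities and single-element outcomes, including adaptive maximum cut, the factor improves to $O(\log k)$, again with nearly matching hardness.

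## 1 Introduction

A decision maker often cannot choose the elements of a solution directly. It chooses actions, and each action adds random elements that cannot be taken back. An *adaptive* policy sees each outcome before choosing its next action, whereas a *non-adaptive* policy fixes all actions in advance.

As a running example, suppose that we drop sensors from an aircraft. A sensor released at a given point lands in a random cell of the terrain, and our utility is the mutual information between the occupied cells and the remaining ones [Krause *et al.*, 2008]. This function is submodular and symmetric, but not monotone. Two sensors may also *collide* by landing in the same cell, which then counts only once.

For monotone utilities, collisions are harmless, and the problem is a standard example of adaptive submodularity [Golovin and Krause, 2011]. Gotovos, Karbasi and Krause [2015] extended that theory to non-monotone objectives, proving that their adaptive random greedy policy collects a $1/e$ fraction of the optimum. One of their two applications is adaptive maximum cut, in which selecting a node cuts either that node or a random neighbor. They argue that this objective inherits submodularity from the cut function.

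That step fails. Producing a harmful element is costly the first time and free the second time, so marginal gains can increase. The general theorems of Gotovos *et al.* are unaffected, but they cover neither adaptive maximum cut nor our sensor problem. To our knowledge, nothing better than the trivial factor $k$ was known for this class, where $k$ is the number of actions allowed.

We propose the *equilibrium policy* for these problems and show that its guarantees are essentially the best possible. In the table, $s$ bounds the expected size of an outcome, $d$ bounds the number of different elements an action can produce, and $\rho\le k$ bounds the expected number of times an element is produced. We write $\Gamma=\min\{\sqrt{sk},\rho,d\}$.

| Utility | Outcomes | Efficient factor | NP-hard factor | Adaptivity gap |
|---|---|---|---|---|
| any submodular | single elements | $O(\sqrt k)$ | $k^{1/2-\varepsilon}$ | $\Theta(\sqrt k)$ |
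| any submodular | sets | $O(\Gamma)$ | $\Gamma^{1-\varepsilon}$ | $\Theta(\Gamma)$ |
| symmetric submodular | single elements | $O(1+\log\rho)$ | $\Omega(\log\rho)$ | $O(1+\log\rho)$ |

The hardness in the last row holds for adaptive maximum cut itself, on simple unweighted graphs.

## 2 Problem Statement and Background

We are given a set $E$ of $n$ *items*, a finite set $V$ of *elements*, and a submodular function $h:2^V\to\mathbb R_{\ge0}$. Each item $e$ has a random *outcome* $X_e\subseteq V$, and the outcomes are independent. We write $X_A=\bigcup_{e\in A}X_e$ and $p_e(v)=\mathbb P[v\in X_e]$. The utility of selecting $A$ is $h(X_A)$. The function $h$ is given by a value oracle, and each distribution by an explicit list of sets and probabilities.

A *policy* $\pi$ selects at most $k\ge1$ distinct items, one at a time, and observes their outcomes. It may use internal randomness and may stop early. By independence, the event that it selects $e$ is independent of $X_e$.

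Let $f_{\rm avg}(\pi)$ be the expected utility of $\pi$, and let $\mathrm{OPT}=\max_\pi f_{\rm avg}(\pi)$. A policy achieves *factor* $\alpha$ if $f_{\rm avg}(\pi)\ge\mathrm{OPT}/\alpha$. The *adaptivity gap* is the ratio of OPT to $\max_{|A|\le k}\mathbb E[h(X_A)]$.

We describe an instance by three positive integer bounds, all easily computed from the input:

- the *size* $s$, with $\mathbb E|X_e|\le s$ for all $e$;
- the *load* $\rho\le k$, with $\sum_{e\in A}p_e(v)\le\rho$ for all $v$ and all $|A|\le k$;
- the *spread* $d$, with $|\{v:p_e(v)>0\}|\le d$ for all $e$.

### 2.1 Monotonicity and Submodularity

The function $h$ is *submodular* if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T$. Equivalently, the gain of adding a set $Y$ to a set disjoint from $Y$ does not increase as the latter set grows. It is *monotone* if all gains are non-negative, and *symmetric* if $h(S)=h(V\setminus S)$ for all $S$.

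If the outcomes observed so far have union $S$, the expected marginal gain of an unselected item $e$ is $\mathbb E[h(S\cup X_e)]-h(S)$. The objective is *adaptive submodular* if this quantity never increases as further items are observed. It is *pointwise submodular* if $A\mapsto h(X_A)$ is submodular for every realization of the outcomes. Both properties hold when $h$ is monotone.

In *adaptive maximum cut*, $h$ is the cut function of a graph on $V$, and $E$ is a set of nodes. As in the experiments of Gotovos *et al.*, $X_e$ is a uniformly random node of the closed neighborhood of $e$. Their Section 4.2 asserts that this objective has both properties.

**Proposition 1.** *Adaptive maximum cut on the complete graph $K_6$ is neither adaptive submodular nor pointwise submodular. Moreover, for every $k$ there is a weighted graph on which adaptive random greedy obtains at most $(8/k)\,\mathrm{OPT}$.*

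All proofs appear in Appendix A.

## 3 The Equilibrium Policy

Marginal gains mislead because they charge a harmful element to every item that might produce it, although the harm is done only once. We score an outcome $X$, given a set $S$, by its *credit*

$$c(X\mid S):=h(S\cup X)-\min_{S\subseteq T\subseteq S\cup X}h(T).$$

For a single element, this is the positive part of the marginal gain.

Collecting credit greedily is not enough, since later items can destroy the value for which earlier ones were credited. Instead, Algorithm 1 uses online gradient ascent to find a random set that is nearly a best response to itself. We write $A\sim x$ when each item $e$ belongs to $A$ independently with probability $x_e$.

Let $B=\max_e\mathbb E[h(X_e)]$, so that $B\le\mathrm{OPT}$. If $B=0$, subadditivity of $h$ makes the empty selection optimal, so we assume $B>0$.

---

**Algorithm 1** $\mathrm{Equilibrium}(K)$

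**Input:** a polytope $K\subseteq[0,1]^E$ containing $0$

1. $N\leftarrow1000nk$
2. **for** $i=1$ **to** $N^2$ **do**
   - $x^i\leftarrow$ Euclidean projection of $(w^1+\dots+w^{i-1})/(BN)$ onto $K$
   - Draw $A_i\sim x^i$ and simulate outcomes $\tilde X_e$ for $e\in A_i$
   - $w^i_e\leftarrow\mathbf 1[\,|A_i\setminus\{e\}|<k\,]\cdot\mathbb E_{X_e}\big[c(X_e\mid\tilde X_{A_i\setminus\{e\}})\big]$, for all $e\in E$
3. $x\leftarrow x^i$ for a uniformly random $i$
4. Draw a fresh $A\sim x$
5. Return $A$ if $|A|\le k$, and $\varnothing$ otherwise

---

No real outcome is observed, so the selection is non-adaptive. We use the polytopes

$$K(b,W):=\Big\{x\in[0,1]^E:\ \sum_ex_e\le bk,\ \ \sum_ex_ep_e(u)\le\tfrac14\ \text{ for all }u\in W\Big\},$$

and call the elements of $W$ *protected*. Each credit requires one submodular minimization [Grötschel *et al.*, 1981], and each projection is a convex quadratic program [Kozlov *et al.*, 1980]. The running time is therefore polynomial in $k$ and the input size.

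The full policy chooses what to protect according to which term attains $\Gamma$, with ties broken arbitrarily.

---

**Algorithm 2** Equilibrium policy $\pi^{\rm eq}$

1. **If** $\Gamma=\rho$: return $\mathrm{Equilibrium}(K(1/4,V))$.
2. **If** $\Gamma=d$: put each element in $W$ independently with probability $1/(d+1)$, and return $\mathrm{Equilibrium}(K(1/4,W))$.
3. **If** $\Gamma=\sqrt{sk}$: set $r=\lceil3\sqrt{sk}\,\rceil$ and run $\mathrm{Equilibrium}(K(1/r,\varnothing))$, keeping its vector $x$.
   - With probability $1/2$, return the output of this run.
   - Otherwise, draw $u\in V$ with probability $\frac r{sk}\sum_ex_ep_e(u)$ and return $\mathrm{Equilibrium}(K(1/4,\{u\}))$. These probabilities sum to at most one; if no $u$ is drawn, return $\varnothing$.

---

**Theoretical analysis.** Three properties of credit take the place of adaptive submodularity.

**Lemma 1.** *For every realization of the outcomes, and all subsets of $V$ named below:*

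*(a) $0\le c(X\mid S')\le c(X\mid S)\le h(X)$ whenever $S\subseteq S'$;*

*(b) $\sum_{e\in A}c(X_e\mid X_{A\setminus\{e\}})\le h(X_A)$ for all $A\subseteq E$;*

*(c) $\sum_{i=1}^mc(Z_i\mid S)\ge h(S\cup Z_1\cup\dots\cup Z_m)-h(S)$.*

For a run of Algorithm 1, let $A$ be the set drawn in line 4, let $S=X_A$, and let $\mathcal E$ be the event $|A|<k$. Let $\mathrm{val}(K)$ be the expected utility of the returned set. To absorb the error of gradient ascent, put

$$\delta=\frac1{1000k},\qquad\mathrm{val}^+(K)=\mathrm{val}(K)+\delta\,\mathrm{OPT}.$$

For $K=K(b,W)$, Markov's inequality gives

$$\mathbb P[\mathcal E]\ge1-b,\qquad\mathbb P[u\in S]\le\tfrac14\quad\text{for all }u\in W.\tag{1}$$

The next lemma underlies all of our guarantees.

**Lemma 2.** *Run any policy on an independent copy of the outcomes. Let $y_e$ be the probability that it selects $e$, and let $Y$ be the set of elements it produces. If $ty\in K$ for some $t>0$, then*

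$$\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup Y)]\le(1+1/t)\,\mathrm{val}^+(K).$$

It remains to control how much $S$ can damage an optimal solution. We use a two-sided form of the sampling lemma of Feige *et al.* [2007] and Buchbinder *et al.* [2014].

**Lemma 3.** *Let $g:2^U\to\mathbb R_{\ge0}$ be submodular, $R$ a random subset of $U$, and $\mathcal F$ an event. Let $a,a'\ge0$ satisfy $a+a'\le\mathbb P[\mathcal F]$. If $\mathbb P[\mathcal F,\,v\in R]\ge a$ and $\mathbb P[\mathcal F,\,v\notin R]\ge a'$ for all $v\in U$, then*

$$\mathbb E[\mathbf 1_{\mathcal F}\,g(R)]\ge a\,g(U)+a'g(\varnothing).$$

With collisions, an element may belong to $S$ almost surely even though every item is selected rarely, so Lemma 3 alone is insufficient. For disjoint $P,Q\subseteq V$, define

$$G(P,Q):=\min\{h(Z):P\subseteq Z\subseteq V\setminus Q\}.$$

This is the value guaranteed by producing $P$ and avoiding $Q$.

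**Lemma 4.** *The function $G$ is non-negative, it is submodular in either argument when the other is fixed, and $G(P,V\setminus P)=h(P)$. For all $P,S\subseteq V$,*

$$h(P)\le h(P\cup S)+\sum_{u\in S\setminus P}G(P,\{u\}).$$

Thus an element can do much damage only if avoiding that one element guarantees much value. The next lemma collects such guaranteed value.

Run an optimal policy on an independent copy of the outcomes, and let $O$ be the set it produces. Given $W\subseteq V$, call a selected item $e$ *blocked* if some $u\in W$ with $p_e(u)>0$ was produced earlier in the run. Let $O^W\subseteq O$ be the union of the outcomes of the unblocked items.

**Lemma 5.** *For every $W\subseteq V$,*

$$\mathbb E[G(O^W,W\setminus O)]\le10\,\mathrm{val}^+(K(1/4,W)).$$

The square root now comes from a dichotomy, which we describe for $s=1$. The first run in step 3 of Algorithm 2 produces $O(\sqrt k)$ elements in expectation. If these leave a constant fraction of the value of $O$ intact, Lemma 2 shows that the run earns $\Omega(\mathrm{OPT}/\sqrt k)$. Otherwise, Lemma 4 shows that avoiding a random one of them guarantees $\Omega(\mathrm{OPT}/\sqrt k)$, and by Lemma 5 the second run earns that much.

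**Theorem 1.** *For every non-negative submodular $h$, the non-adaptive policy $\pi^{\rm eq}$ satisfies*

$$f_{\rm avg}(\pi^{\rm eq})\ge\frac{\mathrm{OPT}}{64\min\{\sqrt{sk},\ \rho,\ d\}}.$$

For symmetric functions, a set that does damage is itself valuable. We can recover its value by subsampling at a rate that matches how often its elements are produced. Let $J=\lceil\log_2(2\rho)\rceil$. The policy $\pi^{\rm sym}$ runs $\mathrm{Equilibrium}(K(1/2,\varnothing))$, draws $j$ uniformly from $\{0,\dots,J\}$, and keeps each returned item independently with probability $2^{-j}$.

**Theorem 2.** *If $h$ is non-negative, submodular and symmetric, and every outcome has at most one element, then*

$$f_{\rm avg}(\pi^{\rm sym})\ge\frac{\mathrm{OPT}}{13(\log_2\rho+3)}.$$

Since $\rho\le k$, this gives a factor $O(\log k)$ for our sensor example and for adaptive maximum cut. On regular graphs the load is $1$, so a constant factor is restored there.

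## 4 Examples of Hard Objectives

We now present two families of cut objectives that match these guarantees.

### 4.1 Directed Cuts

Take a loopless directed graph on $\{1,\dots,m\}$, a positive integer $s$, and $\theta\in(0,1]$. Partition the vertices into $R=\lceil m/s\rceil$ blocks of size at most $s$. For each vertex $v$, create two elements $v^+,v^-$, and let

$$h(S)=|\{v:v^+\in S,\ v^-\notin S\}|.$$

This is the directed cut function of a matching, so it is non-negative and submodular.

There are $R$ items of each *type* $v$. Such an item draws a uniformly random block and produces $w^-$ for every out-neighbor $w$ of $v$ in that block. If the block contains $v$, the item also produces $v^+$ with probability $\theta$.

An item of type $v$ therefore produces $v^+$ with probability $\theta/R$, and each such $w^-$ with probability $1/R$. Outcomes have at most $s$ elements, and both load and spread are at most $m$.

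**The benefit of adaptivity.** Let each vertex point to all smaller ones, and make $\theta$ small. An adaptive policy can work through the types in increasing order and stop at its first success. A non-adaptive policy cannot stop, so it destroys most of its own successes.

**Theorem 3.** *For all positive integers $k,s,d$ and $\rho\le k$, some directed cut instance obeying these bounds has adaptivity gap at least $\Gamma/14$. Hence the worst-case adaptivity gap is $\Theta(\Gamma)$ for every choice of the parameters.*

**Computational hardness.** Now take an undirected graph, viewed as having arcs in both directions, and set $\theta=1$ and $k=mR$.

**Lemma 6.** *If the graph has $m\ge2$ vertices and independence number $\alpha$, then $\alpha/2\le\mathrm{OPT}\le\alpha(\ln m+2)$.*

For every $\varepsilon>0$, it is NP-hard to distinguish $\alpha\ge m^{1-\varepsilon}$ from $\alpha\le m^\varepsilon$ [Zuckerman, 2007].

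**Theorem 4.** *Fix $\varepsilon>0$ and an efficiently computable integer function $s=s(m)\in[1,m]$. On directed cut instances with size $s$, budget $k=m\lceil m/s\rceil$, and $\rho=d=m$, approximating OPT within $\Gamma^{1-\varepsilon}=m^{1-\varepsilon}$ is NP-hard. Unless NP ⊆ BPP, no polynomial-time policy, adaptive or not, achieves this factor.*

Taking $s=1$ gives hardness $k^{1/2-\varepsilon}$. Taking $s=m$ gives hardness $d^{1-\varepsilon}$ for deterministic outcomes.

The construction also shows that Theorem 2 needs single-element outcomes. If we produce $\{w^+,w^-\}$ in place of $w^-$, the undirected cut function of the matching gives the same objective. Both square-root lower bounds thus hold for undirected cuts with two-element outcomes.

### 4.2 Adaptive Maximum Cut

In *unique coverage*, we are given non-empty subsets $C_1,\dots,C_M$ of a universe $U$ of size $\nu$. The goal is to compute

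$$\mathrm{UC}=\max_{T\subseteq U}|\{j:|C_j\cap T|=1\}|.$$

We represent each $C_j$ by a large clique, which contributes substantially to the cut only if it is hit neither too rarely nor too often. Items are attached to the cliques along lines of an affine plane. This forces every policy, however adaptive, to spread its hits almost evenly within each clique.

**Lemma 7.** *Given a unique coverage instance with all $|C_j|\le\rho$, one can construct in polynomial time an integer $q$ and an adaptive maximum cut instance on a simple unweighted graph, with load at most $\rho$ and $k\le\mathrm{poly}(\nu,M)$, such that*

$$\mathrm{UC}/20\ \le\ \mathrm{OPT}/q^4\ \le\ 2\,\mathrm{UC}.$$

Guruswami and Lee [2017] give two gap reductions for unique coverage. For sets of size at most a sufficiently large constant $\rho$, approximation within some factor $\Omega(\log\rho)$ is NP-hard. For unrestricted sets and any $\varepsilon>0$, approximation within $(\log\nu)^{1-\varepsilon}$ is NP-hard under quasi-polynomial-time reductions.

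**Theorem 5.** *There is a constant $c_0>0$ such that, for every sufficiently large constant $\rho$, approximating adaptive maximum cut within $c_0\log\rho$ is NP-hard on simple unweighted graphs of load at most $\rho$. No polynomial-time policy achieves a constant factor on all graphs unless NP ⊆ BPP. For any $\varepsilon>0$, none achieves $O((\log k)^{1-\varepsilon})$ unless NP has randomized quasi-polynomial-time algorithms.*

## 5 Related Work

For non-monotone submodular maximization under a cardinality constraint, the random greedy algorithm of Buchbinder *et al.* [2014] obtains a $1/e$ fraction of the optimum. Aggarwal and Du [2026] recently reached $2\sqrt3-3-\varepsilon$, also through a reduction to online linear optimization. Feldman [2017] treats symmetric functions. In all of this work, the algorithm chooses elements directly.

Golovin and Krause [2011] introduced adaptive submodularity, and Gotovos *et al.* [2015] began the study of the non-monotone case. Tang [2021] removed their pointwise submodularity assumption, and Amanatidis *et al.* [2020] handled knapsack constraints. These results require adaptive submodularity, which fails here by Proposition 1.

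Constant adaptivity gaps are known for monotone utilities with independent states [Asadpour and Nazerzadeh, 2016; Bradac *et al.*, 2019]. Gupta *et al.* [2017] prove a constant gap for non-monotone utilities when each probe concerns its own element and unwanted elements may be discarded. Theorem 3 shows that the gap becomes polynomial when outcomes collide and are irrevocable.

Lemma 1 adapts the argument of Vetta [2002] for valid utility games, and Lemma 2 follows its extension to no-regret dynamics by Blum *et al.* [2008]. Sessa *et al.* [2019] use such dynamics to maximize monotone continuous submodular functions. Our gradient step is the lazy projection method of Zinkevich [2003]. Subsampling at a geometric scale is the standard approach to unique coverage [Demaine *et al.*, 2008]. To these we add the credit function for overlapping outcomes and the protection argument of Lemmas 4 and 5.

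## 6 Conclusion

Once outcomes can collide, dropping monotonicity costs a factor of order $\sqrt k$, or a logarithmic factor under symmetry. Adaptivity can be worth the entire factor $\sqrt k$. Yet in the worst case, under standard complexity assumptions, no efficient adaptive policy does substantially better than our non-adaptive one.

We have not optimized constants, and the hardness results in terms of $k$ leave lower-order gaps. The exact adaptivity gap of adaptive maximum cut, which Theorem 2 bounds by $O(\log k)$, remains open.

## A Proofs

**Proof of Proposition 1.** On $K_6$ we have $h(S)=|S|(6-|S|)$, and every outcome is uniform on the six nodes. Once $j$ distinct nodes have been produced, an unselected item has expected marginal gain $(6-j)(5-2j)/6$.

Suppose items $1,\dots,5$ produce nodes $1,\dots,5$. The expected gain of item 6 is $-1$ after four observations and $-5/6$ after five, which violates adaptive submodularity. If item 6 produces node 5, its realized gain rises from $-3$ to $0$, which violates pointwise submodularity.

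For the second claim, take an edge $ab$ of weight 3 and edges $v_iv_i'$ of weight 1 for $i=1,\dots,k$, all disjoint. Join each $v_i$ to $a$ and $b$ by edges of weight 0. The items are the $v_i$, so each outcome is uniform on $\{v_i,v_i',a,b\}$. Selecting all items earns at least $k/2$ in expectation.

Once exactly one of $a,b$ has been produced, every remaining item has expected gain $1/2-3/4<0$. Adaptive random greedy never selects an item of negative expected gain, so it makes no further real selections. The expected number of unit edges cut before this moment is at most 1. Its expected utility is therefore at most 4. ∎

**Proof of Lemma 1.** By definition,

$$c(X\mid S)=\max_{Y\subseteq X\setminus S}\big[h(S\cup X)-h((S\cup X)\setminus Y)\big].\tag{2}$$

(a) Taking $Y=\varnothing$ gives non-negativity. Every $Y\subseteq X\setminus S'$ is also admissible for $S$. By submodularity, its gain at $(S'\cup X)\setminus Y$ is at most its gain at $(S\cup X)\setminus Y$. Finally, $c(X\mid\varnothing)\le h(X)$ because $h\ge0$.

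(b) Let $Y_e\subseteq X_e\setminus X_{A\setminus\{e\}}$ attain the maximum in (2). These sets are pairwise disjoint. Remove them from $X_A$ one at a time. By submodularity, removing $Y_e$ lowers $h$ by at least $h(X_A)-h(X_A\setminus Y_e)$, which is the credit of $e$. The total decrease is at most $h(X_A)$.

(c) Let $P=S\cup Z_1\cup\dots\cup Z_{i-1}$ and $T=P\cap(S\cup Z_i)$. Then $S\subseteq T\subseteq S\cup Z_i$, so

$$h(P\cup Z_i)-h(P)\le h(S\cup Z_i)-h(T)\le c(Z_i\mid S).$$

Sum over $i$. ∎

**Proof of Lemma 2.** We first recall the regret bound. Let $\Psi(g)=\max_{z\in K}\{\langle g,z\rangle-\|z\|^2/2\}$. The maximizer $x$ is the projection of $g$ onto $K$, and $\langle g-x,z-x\rangle\le0$ for all $z\in K$. Hence

$$\langle g,z\rangle-\|z\|^2/2\le\Psi(g)-\|z-x\|^2/2.$$

It follows that $\Psi(g+u)\le\Psi(g)+\langle u,x\rangle+\|u\|^2/2$ for every vector $u$.

Apply this successively with $u=w^i/(BN)$, starting from $\Psi(0)=0$. By Lemma 1(a), $0\le w_e^i\le B$. Thus, for every $z\in K$,

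$$\frac1{N^2}\sum_{i=1}^{N^2}\langle w^i,z-x^i\rangle\le\frac{B\|z\|^2}{2N}+\frac{nB}{2N}\le\frac{nB}N\le\delta\,\mathrm{OPT}.\tag{3}$$

For a fixed vector $x$ and $A\sim x$, define

$$\bar w_e(x)=\mathbb E\big[\mathbf 1[\,|A\setminus\{e\}|<k\,]\ c(X_e\mid X_{A\setminus\{e\}})\big].$$

Conditioned on the earlier iterations, $w^i$ has mean $\bar w(x^i)$. Taking expectations in (3) with $z=ty$ gives

$$t\,\mathbb E\langle\bar w(x),y\rangle\le\mathbb E\langle\bar w(x),x\rangle+\delta\,\mathrm{OPT},\tag{4}$$

where $x$ is now the random vector chosen in line 3.

Given $x$, the event $e\in A$ is independent of the quantity averaged in $\bar w_e(x)$. By Lemma 1(b),

$$\mathbb E\langle\bar w(x),x\rangle=\mathbb E\Big[\mathbf 1[\,|A|\le k\,]\sum_{e\in A}c(X_e\mid X_{A\setminus\{e\}})\Big]\le\mathrm{val}(K).$$

Let $X'_e$ be the independent copies of the outcomes, and let $A'$ be the set selected by the comparison policy. The event $e\in A'$ is independent of $(X'_e,A,S)$. By Lemma 1(a) and then Lemma 1(c),

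$$\begin{aligned}
\mathbb E\langle\bar w(x),y\rangle
&\ge\sum_ey_e\,\mathbb E[\mathbf 1_{\mathcal E}\,c(X'_e\mid S)]\\
&=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e\in A'}c(X'_e\mid S)\Big]\\
&\ge\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup Y)]-\mathrm{val}(K).
\end{aligned}$$

Substituting these two bounds into (4) proves the lemma. ∎

**Proof of Lemma 3.** The case $U=\varnothing$ is immediate. Otherwise, order $U=\{v_1,\dots,v_m\}$ so that $q_i=\mathbb P[\mathcal F,\,v_i\in R]$ is non-increasing, and let $U_i=\{v_1,\dots,v_i\}$. Submodularity gives

$$g(R)\ge g(\varnothing)+\sum_i\mathbf 1[v_i\in R]\,\big(g(U_i)-g(U_{i-1})\big).$$

Multiplying by $\mathbf 1_{\mathcal F}$ and taking expectations,

$$\mathbb E[\mathbf 1_{\mathcal F}g(R)]\ge(\mathbb P[\mathcal F]-q_1)g(\varnothing)+\sum_{i<m}(q_i-q_{i+1})g(U_i)+q_mg(U).$$

The middle sum is non-negative, $\mathbb P[\mathcal F]-q_1\ge a'$, and $q_m\ge a$. ∎

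**Proof of Lemma 4.** Non-negativity and $G(P,V\setminus P)=h(P)$ are immediate. Let $Z_1,Z_2$ attain $G(P_1,Q_1)$ and $G(P_2,Q_2)$. Their union is feasible for $(P_1\cup P_2,\,Q_1\cap Q_2)$, and their intersection is feasible for $(P_1\cap P_2,\,Q_1\cup Q_2)$. Submodularity in each argument follows by taking $P_1=P_2$ or $Q_1=Q_2$.

For $u\in S\setminus P$, let $Z_u$ attain $G(P,\{u\})$. The intersection of $P\cup S$ with all the $Z_u$ is exactly $P$. Since $h(Z\cap Z')\le h(Z)+h(Z')$ for all $Z,Z'$, the inequality follows. ∎

**Proof of Lemma 5.** Consider the policy that follows the optimal one but, instead of selecting a blocked item, simulates its outcome. Whether an item is blocked is known before it is selected, so this is a valid policy. The set it really produces is distributed as $O^W$.

Let $y$ be its vector of selection probabilities, so that $\sum_ey_e\le k$. For $u\in W$, the sum $\sum_ey_ep_e(u)$ is the expected number of unblocked items that produce $u$. This number is at most one, since after $u$ appears, every item that could produce it is blocked. Hence $y/4\in K(1/4,W)$, and Lemma 2 gives

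$$\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup O^W)]\le5\,\mathrm{val}^+(K(1/4,W)).$$

Now fix the optimal run and let $Q=W\setminus O$. The set $S\cup O^W$ contains $O^W$ and avoids $Q\setminus S$, so $h(S\cup O^W)\ge G(O^W,Q\setminus S)$. By (1), $\mathbb P[\mathcal E,\,u\notin S]\ge1/2$ for every $u\in Q$. Lemma 3, applied to $G(O^W,\cdot)$ on $Q$, yields

$$\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup O^W)\mid\text{optimal run}]\ge\tfrac12G(O^W,Q).$$

Average over the optimal run. ∎

**Proof of Theorem 1.** Let $y$ be the vector of selection probabilities of the optimal policy, and let $F=f_{\rm avg}(\pi^{\rm eq})+\delta\,\mathrm{OPT}$. We show that $\mathrm{OPT}\le60\,\Gamma F$ in each case. Since $\Gamma\le k$, this gives $0.94\,\mathrm{OPT}\le60\,\Gamma f_{\rm avg}(\pi^{\rm eq})$, which implies the theorem.

*Case $\Gamma=\rho$.* We have $\sum_ey_ep_e(v)\le\rho$ for all $v$, so $y/(4\rho)\in K(1/4,V)$. By (1), $\mathbb P[\mathcal E,\,v\notin S]\ge1/2$ for all $v$. Apply Lemma 3 to $h(O\cup\cdot)$ for each fixed $O$, and then Lemma 2:

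$$\tfrac12\mathrm{OPT}\le\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup O)]\le(1+4\rho)F.$$

Hence $\mathrm{OPT}\le10\rho F$.

*Case $\Gamma=d$.* Fix the optimal run and let $W$ vary. The set $O^W$ depends only on $W\cap O$, so it is independent of $W\setminus O$.

Each $v\in O$ was produced by some item. That item is unblocked if $W$ misses the at most $d$ elements it can produce. Hence

$$\mathbb P_W[v\in O^W]\ge\Big(1-\frac1{d+1}\Big)^d\ge\frac13.$$

Apply Lemma 3 to the first argument of $G$ on ground set $O$, and then to the second on ground set $V\setminus O$:

$$\mathbb E_W[G(O^W,W\setminus O)]\ge\tfrac13\,\mathbb E_W[G(O,W\setminus O)]\ge\frac{h(O)}{3(d+1)}.$$

Averaging over the optimal run and using Lemma 5 gives $\mathrm{OPT}\le30(d+1)F\le60dF$.

*Case $\Gamma=\sqrt{sk}$.* Let $F_1,F_2$ be the expected utilities of the two branches, each increased by $\delta\,\mathrm{OPT}$, so that $F=(F_1+F_2)/2$. Define

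$$\gamma_u=\mathbb E\big[\mathbf 1[u\notin O]\,G(O,\{u\})\big].$$

When $W=\{u\}$ and $u\notin O$, no item is blocked. Lemma 5 therefore gives $\gamma_u\le10\,\mathrm{val}^+(K(1/4,\{u\}))$.

Let $x,S,\mathcal E$ refer to the first run, and put $\lambda_u=\mathbb E\sum_ex_ep_e(u)$. Then $\mathbb P[u\in S]\le\lambda_u$. The second branch protects $u$ with probability $r\lambda_u/(sk)$, so

$$\sum_u\lambda_u\gamma_u\le\frac{10sk}r\,F_2.$$

Apply Lemma 4 with $P=O$, multiply by $\mathbf 1_{\mathcal E}$, and take expectations. The set $O$ is independent of $(S,\mathcal E)$, and $y/r\in K(1/r,\varnothing)$. By (1) and Lemma 2,

$$\Big(1-\frac1r\Big)\mathrm{OPT}\le\mathbb E[\mathbf 1_{\mathcal E}\,h(S\cup O)]+\sum_u\lambda_u\gamma_u\le(1+r)F_1+\frac{10sk}rF_2.$$

Here $r\ge3$, and both coefficients on the right are at most $5\sqrt{sk}$. Thus $\mathrm{OPT}\le15\sqrt{sk}\,F$. ∎

**Proof of Theorem 2.** For disjoint $Z,T\subseteq V$, symmetry and submodularity give

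$$h(Z)+h(Z\cup T)=h(V\setminus Z)+h(Z\cup T)\ge h(T).\tag{5}$$

Let $a_j$ be the expected utility of $\pi^{\rm sym}$ given $j$. Let $m_v$ be the number of items of $A$ whose outcome is $\{v\}$, and define

$$H=\{v:m_v\ge2^J\},\qquad T_j=\{v\notin O:2^{j-1}\le m_v<2^j\}\quad(1\le j\le J).$$

The set $O\cup S$ is the disjoint union of $O\cup H$ and the $T_j$. Adding the $T_j$ one at a time, and using (5) with $Z=T_j$, gives

$$h(O\cup H)\le h(O\cup S)+\sum_{j=1}^Jh(T_j).\tag{6}$$

We bound the expectation of each term on the event $\mathcal E$.

First, given $A$ with $|A|<k$, we have $\mathbb E[m_v]\le\rho$, so $v\in H$ with probability at most $1/2$. Since $\mathbb P[\mathcal E]\ge1/2$, Lemma 3 gives $\mathbb E[\mathbf 1_{\mathcal E}\,h(O\cup H)]\ge\mathrm{OPT}/4$.

Second, Lemma 2 with $t=1/2$ gives $\mathbb E[\mathbf 1_{\mathcal E}\,h(O\cup S)]\le3(a_0+\delta\,\mathrm{OPT})$.

Third, fix $O$, a set $A$ with $|A|<k$, and the outcomes of its items. Subsample $A$ at rate $2^{-j}$. Each item produces at most one element, so the elements survive independently. An element $v\in T_j$ disappears with probability $(1-2^{-j})^{m_v}$, which lies in $[\exp(-1),\exp(-1/2)]\subset[1/3,2/3]$.

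Condition on the surviving set $Z$ outside $T_j$. By Lemma 3 and (5), the expected utility is at least

$$\tfrac13\big(h(Z)+h(Z\cup T_j)\big)\ge\tfrac13h(T_j).$$

Hence $\mathbb E[\mathbf 1_{\mathcal E}\,h(T_j)]\le3a_j$.

Substituting these three bounds into (6),

$$\big(\tfrac14-3\delta\big)\mathrm{OPT}\le3\sum_{j=0}^Ja_j=3(J+1)f_{\rm avg}(\pi^{\rm sym}).$$

The theorem follows from $\delta\le1/1000$ and $J+1\le\log_2\rho+3$. ∎

**Proof of Theorem 3.** The claim is trivial if $\Gamma<2$. Otherwise, use the construction of Section 4.1 with $m=\lfloor\Gamma/2\rfloor\ge\Gamma/4$, with $\theta=1/m$, and with arcs $v\to w$ for all $w<v$. It obeys the bounds $s,\rho,d$. The number of items is

$$mR\le m^2/s+m\le k/4+k/2,$$

so the budget is not binding.

Select items in non-decreasing order of type, and stop when some $v^+$ first appears. Only larger types can produce $v^-$, so the utility is then 1. Thus

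$$\mathrm{OPT}\ge1-\Big(1-\frac1{mR}\Big)^{mR}>\frac35.$$

Now fix any set $A$ and list its items in non-increasing order of type. Suppose the $\ell$-th item has type $v$. It produces $v^+$ with probability $1/(mR)$. If $\ell>R$, at least $\ell-R$ items of $A$ have larger type, and each independently produces $v^-$ with probability $1/R$. Therefore

$$\mathbb E[h(X_A)]\le\frac1{mR}\Big(R+\sum_{i\ge1}(1-1/R)^i\Big)<\frac2m.$$

The gap is at least $3m/10\ge\Gamma/14$. Theorem 1 gives the matching upper bound, since $\pi^{\rm eq}$ is a mixture of fixed sets. ∎

**Proof of Lemma 6.** Select all items whose types lie in a maximum independent set. For each such type $v$, the element $v^-$ never appears, and $v^+$ appears with probability $1-(1-1/R)^R\ge1/2$. This proves the lower bound.

For the upper bound, let $L=\lceil R\ln m\rceil$ and consider any run of any policy. Call a selection of type $v$ *early* if fewer than $L$ previous selections have types adjacent to $v$.

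To count early selections, repeatedly take the last remaining one, say of type $v$, and delete all remaining early selections whose type is $v$ or adjacent to $v$. Each round deletes at most $R+L-1$ selections, and the types taken form an independent set. So there are at most $\alpha(R+L-1)\le\alpha R(1+\ln m)$ early selections.

Whether a selection is early is known before its outcome is seen. Hence early selections produce at most $\alpha(1+\ln m)$ elements $v^+$ in expectation.

If $v$ contributes to $h$ in any other way, then at least $L$ items of adjacent types were selected, and none produced $v^-$. Each of these produces $v^-$ with conditional probability $1/R$, so this event has probability at most $(1-1/R)^L\le1/m$. Summing over $v$ gives $\mathrm{OPT}\le\alpha(1+\ln m)+1\le\alpha(\ln m+2)$. ∎

**Proof of Theorem 4.** Since $sk\ge m^2$, we have $\Gamma=m$. Apply Zuckerman's theorem with $\varepsilon/3$. By Lemma 6, it is NP-hard to distinguish

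$$\mathrm{OPT}\ge\tfrac12m^{1-\varepsilon/3}\qquad\text{from}\qquad\mathrm{OPT}\le m^{\varepsilon/3}(\ln m+2).$$

For large $m$, the ratio of these bounds exceeds $2m^{1-\varepsilon}$. Utilities lie in $[0,m]$, so polynomially many simulations of a policy with factor $m^{1-\varepsilon}$ would distinguish the two cases with high probability. ∎

**Proof of Lemma 7.**

*Construction.* Choose a prime $q$ between $(300\nu M)^4$ and twice that number, and put $D=(M+1)q$. For each $j$, create a clique $Q_j=\{j\}\times\mathbb F_q^2$.

For each $a\in U$ and each of the $q^2$ non-vertical lines $\ell\subset\mathbb F_q^2$, create $M+1$ item nodes of type $(a,\ell)$. Join each of them to $\{j\}\times\ell$ for every $j$ with $a\in C_j$. Add private leaves until each item's closed neighborhood has exactly $D$ nodes. Let $k=|E|=\nu(M+1)q^2$.

Every point lies on $q$ non-vertical lines. For $v\in Q_j$ we therefore have $\sum_{e\in E}p_e(v)=|C_j|\le\rho$, and for every other node this sum is $1/D$. At most $kD=\nu(M+1)^2q^3$ edges lie outside the cliques.

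*Every selection is spread evenly.* Fix any $A\subseteq E$. Let $z_{a,\ell}\in[0,1]$ be the fraction of items of type $(a,\ell)$ that belong to $A$, and put

$$z_a=q^{-2}\sum_\ell z_{a,\ell},\qquad\lambda_j=\sum_{a\in C_j}z_a.$$

For $v=(j,P)\in Q_j$, we have

$$\Lambda_v:=\sum_{e\in A}p_e(v)=\sum_{a\in C_j}\frac1q\sum_\ell z_{a,\ell}\,\mathbf 1[P\in\ell].$$

Let $P$ be uniformly random. The indicators $\mathbf 1[P\in\ell]$ have mean $1/q$. Their covariances are non-positive, because distinct lines share at most one point. The term indexed by $a$ thus has mean $z_a$ and variance at most $1/q$. Consequently, the average of $|\Lambda_v-\lambda_j|$ over $Q_j$ is at most $\nu/\sqrt q$.

Set $\kappa=-D\ln(1-1/D)\in[1,2]$ and $\sigma_v=\prod_{e\in A}(1-p_e(v))=\exp(-\kappa\Lambda_v)$. For every $A$,

$$q^{-2}\sum_{v\in Q_j}\big|\sigma_v-\exp(-\kappa\lambda_j)\big|\le2\nu/\sqrt q.\tag{7}$$

*Adaptivity does not change the fraction that is hit.* Run any policy, with $A$ its current selection, and let $\eta=q^{-1/4}$. For $v\in Q_j$, follow the process

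$$\xi_v=\mathbf 1[v\notin X_A]/\sigma_v,$$

and freeze it at the first time that $\sigma_v<\eta$. A step reduces $\sigma_v$ by a factor of at most 2, so $0\le\xi_v\le2/\eta$.

Selecting $e$ multiplies an unfrozen $\xi_v$ by $\mathbf 1[v\notin X_e]/(1-p_e(v))$, which has conditional mean 1. For distinct unfrozen $v,w$, the product of the two multipliers has conditional mean

$$\frac{1-p_e(v)-p_e(w)}{(1-p_e(v))(1-p_e(w))}\le1.$$

At termination, therefore, $\mathbb E\xi_v=1$, $\mathbb E[\xi_v\xi_w]\le1$ for $v\ne w$, and $\mathbb E\xi_v^2\le2/\eta$. The average $\bar\xi$ over $Q_j$ has mean 1 and variance at most $2/(\eta q^2)$.

At termination we also have

$$\big|\mathbf 1[v\notin X_A]-\sigma_v\xi_v\big|\le\eta\,\xi_v.$$

Indeed, the two terms on the left are equal if $\xi_v$ was never frozen, and otherwise both lie in $[0,\eta\xi_v]$.

Let $\mu_j$ be the fraction of $Q_j$ outside $X_A$. Combining the last inequality with (7),

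$$\big|\mu_j-\exp(-\kappa\lambda_j)\big|\le\eta\bar\xi+\frac{4\nu}{\eta\sqrt q}+|\bar\xi-1|.$$

The right side has expectation at most $7\nu q^{-1/4}$.

The clique $Q_j$ contributes $q^4\mu_j(1-\mu_j)$ to the cut, and $\mu\mapsto\mu(1-\mu)$ is 1-Lipschitz on $[0,1]$. With $\beta(t)=\exp(-t)(1-\exp(-t))$, every policy $\pi$ thus satisfies

$$\Big|\frac{f_{\rm avg}(\pi)}{q^4}-\mathbb E\sum_j\beta(\kappa\lambda_j)\Big|\le7\nu Mq^{-1/4}+\frac{\nu(M+1)^2}q\le\frac1{20}.\tag{8}$$

*Comparison with unique coverage.* Note that $\mathrm{UC}\ge1$. Let $T$ be an optimal solution, and select all items of types $(a,\ell)$ with $a\in T$. Then $\lambda_j=1$ for each uniquely covered set, and $\beta(\kappa)\ge\beta(2)>1/10$. By (8),

$$\mathrm{OPT}/q^4\ge\mathrm{UC}/10-1/20\ge\mathrm{UC}/20.$$

Conversely, given any $A$, put each $a$ in a random set $T$ independently with probability $1-\exp(-\kappa z_a)$. Then

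$$\mathbb P[\,|C_j\cap T|=1\,]=\exp(-\kappa\lambda_j)\sum_{a\in C_j}\big(\exp(\kappa z_a)-1\big)\ge\kappa\lambda_j\exp(-\kappa\lambda_j)\ge\beta(\kappa\lambda_j).$$

Thus $\sum_j\beta(\kappa\lambda_j)\le\mathrm{UC}$ for every $A$, and (8) gives $\mathrm{OPT}/q^4\le2\,\mathrm{UC}$. ∎

**Proof of Theorem 5.** Lemma 7 preserves gaps up to a factor of 40, so the first claim follows from the first reduction of Guruswami and Lee.

In the constructed instances, utilities are polynomially bounded and $\mathrm{OPT}\ge1$. Simulating a polynomial-time policy with factor $\alpha=O(\log k)$ polynomially many times therefore estimates UC within $O(\alpha)$, with high probability. For constant $\alpha$, choosing $\rho$ sufficiently large gives NP ⊆ BPP.

For the last claim, we may assume $M\le\nu^4$. Indeed, some single element lies in at least $M/\nu$ of the sets, so $\mathrm{UC}/M\ge1/\nu$. By Hoeffding's inequality and a union bound over the $2^\nu$ solutions, a random sample of $\nu^4$ sets preserves $\mathrm{UC}/M$ within a factor of 2 with high probability.

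Then $\log k=O(\log\nu)$. For $\varepsilon<1$, a policy with factor $O((\log k)^{1-\varepsilon})$ would estimate UC within $(\log\nu)^{1-\varepsilon/2}$ for all large $\nu$. The second reduction of Guruswami and Lee then gives randomized quasi-polynomial-time algorithms for NP. The case $\varepsilon\ge1$ follows from the case $\varepsilon=1/2$. ∎
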